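# Convergence and Oscillation of a Simple Neuron Model for Independent Component Analysis of Raw Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyvärinen and Oja proposed a Hebbian-like rule by which one neuron, storing nothing but its weights, should estimate an independent component of positive kurtosis from non-sphered data. They left its convergence unproven and warned of spurious solutions for badly conditioned data. Here we ask how much correlation the rule tolerates, and how it fails. We assume an invertible mixture of components of non-zero kurtosis, at least one of the kurtoses being positive. First, the averaged rule is shown to have no spurious stable equilibria at all. Next, we prove that it separates from almost every initial point, for all mixtures with a given covariance matrix, if and only if the condition number of that matrix is at most $3+2\sqrt2$. Beyond this value, almost every solution can tend to a periodic orbit. Finally, a forgetting term that is affine in the squared weight norm is shown to work for every condition number, provided its slope exceeds a bound given by the input power and the largest kurtosis. For bounded i.i.d. samples of sources taking at least five values, and small decreasing learning rates, convergence and non-convergence are also proven for the on-line rule with probability one.

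## 1 Introduction

In Independent Component Analysis (ICA) (Comon, 1994), one observes a random vector

$$\mathbf x=\sum_{i=1}^n \mathbf a_i s_i=\mathbf A\mathbf s \tag{1}$$

where the $s_i$ are independent and the mixing matrix $\mathbf A$ is unknown. A neuron with weight vector $\mathbf w$ separates a component if its output $y=\mathbf w^T\mathbf x$ is a multiple of some $s_i$.

For *sphered* data, whose covariance matrix $\mathbf C=\mathbf A\mathbf A^T$ is the identity, one-unit learning is well understood (Delfosse and Loubaton, 1995; Hyvärinen and Oja, 1996, 1998), and finite-sample bounds are available (Li and Jordan, 2021). For *raw* data, a component of negative kurtosis is found by the update $\Delta\mathbf w\propto\mathbf x(y-y^3)$, which is a gradient rule for every $\mathbf C$ (Godard, 1980; Malouche and Macchi, 1996).

Positive kurtosis is harder, because the corresponding gradient rule contains the output variance $\mathbf w^T\mathbf C\mathbf w$. One remedy is a running average of $y^2$, as in the BCM theory (Intrator and Cooper, 1992) and the correlation-invariant rules of Brito and Gerstner (2021). The average must then adapt fast enough, since a lagging threshold can cause oscillations (Udeigwe et al., 2017). Other methods for raw data use batches (Zarzoso and Comon, 2010) or whole networks (Isomura and Toyoizumi, 2016). Cox and Adams (2010) observed that a normalized one-unit rule tolerates some imperfection of the sphering.

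Hyvärinen and Oja (1996, eqs. (34) and (36)) suggested a simpler remedy, which is to replace the variance by $\|\mathbf w\|^2$:

$$\mathbf w(t+1)=\mathbf w(t)+\mu(t)\,\mathbf x(t)\,[\,y(t)^3-\|\mathbf w(t)\|^4y(t)\,] \tag{2}$$

This neuron has no auxiliary variable, but it no longer follows a gradient. They remarked that a rigorous convergence proof is then unavailable, and that a badly conditioned $\mathbf C$ may produce spurious minima. We know of no later analysis of (2).

We ask *for which covariance matrices rule (2) works, and what happens for the others*. Under the assumptions of Section 2, the averaged rule works for all mixtures with covariance $\mathbf C$ exactly when the condition number of $\mathbf C$ is at most $3+2\sqrt2$, in every dimension $n\ge2$. Wrong equilibria never become stable. Instead, the correct ones can become unstable, and the neuron can oscillate.

The main tool is an explicit Lyapunov function. It also yields an equally simple rule that needs only bounds on the input power and the kurtoses, and no bound on the condition number. Lyapunov functions are known for other non-gradient Hebbian systems, such as subspace networks (Lipshutz and Lipshutz, 2026). The general idea of modifying a potential when the dynamics is a gradient only in an indefinite metric goes back to Brayton and Moser (1964).

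Section 2 fixes the setting. Equilibria are treated in Section 3, global convergence in Section 4, and the on-line rule in Section 5. Section 6 exhibits the oscillations, and Section 7 concludes. The proofs are collected in Appendix A.

## 2 The Learning Rule and Its Averaged Form

### 2.1 Assumptions on the data

Throughout, $n\geq2$ and $\mathbf A$ is square and invertible. The $s_i$ have zero mean, unit variance and finite kurtoses $\kappa_i=E\{s_i^4\}-3$. We assume that *no $\kappa_i$ is zero and at least one is positive*, and put $k=\max_iE\{s_i^4\}$.

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\mathbf C$, and define

$$\chi=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad \Gamma=\frac{(1+\chi)^2}{4\chi}$$

The number $\Gamma$ increases with the condition number $\chi$, and $\Gamma\le2$ is equivalent to $\chi\le3+2\sqrt2$. It is the constant in the Kantorovich inequality (Horn and Johnson, 1985):

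$$\|\mathbf w\|^2\|\mathbf C\mathbf w\|^2\le\Gamma\,(\mathbf w^T\mathbf C\mathbf w)^2 \tag{3}$$

### 2.2 The averaged equation

We allow a general forgetting function $f$, continuously differentiable on $[0,\infty)$ and smooth on $(0,\infty)$:

$$\mathbf w(t+1)=\mathbf w(t)+\mu(t)\,\mathbf x(t)\,[\,y(t)^3-f(\|\mathbf w(t)\|^2)\,y(t)\,] \tag{4}$$

Rule (2) is the case $f(r)=r^2$. The averaged differential equation is

$$\dot{\mathbf w}=E\{\mathbf xy^3\}-f(\|\mathbf w\|^2)\,\mathbf C\mathbf w \tag{5}$$

A *separating point* is a non-zero equilibrium of (5) at which $y$ is a multiple of a component of positive kurtosis. An equilibrium is *linearly unstable* if its Jacobian has an eigenvalue with positive real part. We say that (5) *separates globally* if every solution with $\mathbf w(0)\ne\mathbf 0$ converges to a non-zero equilibrium, and the limit is a separating point for Lebesgue-almost every $\mathbf w(0)$.

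For $\mathbf w\neq\mathbf 0$ we use the quantities

$$r=\|\mathbf w\|^2,\qquad Q=\mathbf w^T\mathbf C\mathbf w,\qquad K=\frac{E\{y^4\}}{Q^2},\qquad \tau=\frac{f(r)}{Q}$$

Here $K$ depends only on the direction of $\mathbf w$, and $1\le K\le k$. From (5),

$$\dot r=2Q^2(K-\tau) \tag{6}$$

## 3 Stability of the Equilibria

Consider first $f(r)=r^p$ with $p>1$. By (6), the origin is repelling and all solutions are bounded. The remaining equilibria are described by the following theorem.

**Theorem 1** *Let $f(r)=r^p$ with $p>1$.*

*1) For every $\mathbf C$, eq. (5) has finitely many equilibria, and every non-zero equilibrium that is not a separating point is linearly unstable.*

*2) The separating points of a component of kurtosis $\kappa>0$ are asymptotically stable if*

$$\Gamma<p\left(1+\frac{\kappa}{2\kappa+6}\right) \tag{7}$$

*3) If $\mathbf C$ satisfies the opposite strict inequality, then there is a mixing matrix with $\mathbf A\mathbf A^T=\mathbf C$ for which these points are linearly unstable.*

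Thus bad conditioning never creates a spurious stable equilibrium. For rule (2), the critical condition number given by (7) tends to $3+2\sqrt2\approx5.83$ as $\kappa\to0$. It equals $4+\sqrt{15}\approx7.87$ for a Laplacian component, and it stays below $5+2\sqrt6\approx9.90$ however large the kurtosis is.

## 4 Global Convergence

### 4.1 A function that increases during learning

Since (5) is not a gradient system, local stability does not exclude cycles. We therefore look for a replacement of the missing objective function. Define

$$\mathbf h=E\{\mathbf xy^3\}-KQ\,\mathbf C\mathbf w,\qquad D=f'(r)\,Q-\tau\|\mathbf C\mathbf w\|^2$$

Then $\mathbf w^T\mathbf h=0$, and

$$\dot{\mathbf w}=\mathbf h+Q(K-\tau)\mathbf C\mathbf w,\qquad \nabla K=\frac{4\mathbf h}{Q^2},\qquad \nabla\tau=\frac2Q\,[f'(r)\mathbf w-\tau\mathbf C\mathbf w] \tag{8}$$

Consequently,

$$\dot K=\frac{4\|\mathbf h\|^2}{Q^2}+4(K-\tau)\frac{\mathbf h^T\mathbf C\mathbf w}{Q},\qquad \dot\tau=2(K-\tau)D-2\tau\frac{\mathbf h^T\mathbf C\mathbf w}{Q}$$

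The terms containing $\mathbf h^T\mathbf C\mathbf w$ vanish for sphered data, but have no definite sign otherwise. They cancel in the derivative of

$$V=3K\tau^2-2\tau^3 \tag{9}$$

Indeed, $\dot V=3\tau^2\dot K+6\tau(K-\tau)\dot\tau$, which gives

$$\dot V=12\,\frac{\tau^2\|\mathbf h\|^2}{Q^2}+12\,\tau(K-\tau)^2D \tag{10}$$

This identity holds for every $f$, and does not use the independence of the $s_i$. Where $\tau>0$, it reduces the question of convergence to the sign of $D$.

### 4.2 The general case

**Theorem 2** *Assume that*

*1) $f(r)<\lambda_{\min}r$ for all sufficiently small $r>0$;*

*2) $f(r)>k\lambda_{\max}r$ for all sufficiently large $r$;*

*3) at every $r>0$ with $f(r)>0$, either*

$$rf'(r)\ge\Gamma f(r)\quad\text{and}\quad rf'(r)>f(r) \tag{11}$$

*or*

$$f'(r)\ge\tfrac32\,k\lambda_{\max} \tag{12}$$

*Then eq. (5) separates globally.*

Conditions 1) and 2) keep the weights away from zero and infinity. Condition 3) requires the forgetting to react steeply enough to a change of the norm. The steepness may be relative, as in (11), or absolute, as in (12). We consider the two alternatives in turn.

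### 4.3 The critical condition number

**Corollary 1** *Let $f(r)=r^p$ with $p>1$, and fix a positive definite matrix $\mathbf C$. Eq. (5) separates globally for all mixtures of Section 2.1 with covariance $\mathbf C$ if and only if $\Gamma\le p$. For rule (2), this condition is*

$$\chi\le3+2\sqrt2$$

*If $\Gamma>p$, there is such a mixture for which all non-zero equilibria are linearly unstable and almost no solution converges.*

Rule (2) thus needs only a rough sphering, in which the singular values of $\mathbf A$ differ by at most the factor $1+\sqrt2$. A larger exponent widens the admissible range, but no fixed exponent suffices for all data.

### 4.4 A rule for any condition number

The smallest eigenvalue of $\mathbf C$ does not appear in (12). This suggests the rule

$$\mathbf w(t+1)=\mathbf w(t)+\mu(t)\,\mathbf x(t)\,[\,y(t)^3+b\,(1-\|\mathbf w(t)\|^2)\,y(t)\,] \tag{13}$$

Its forgetting function is $f(r)=b(r-1)$, and Theorem 2 applies at once.

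**Corollary 2** *If $b\ge\frac32k\lambda_{\max}$, the averaged form of (13) separates globally, whatever the condition number of $\mathbf C$.*

The bound on $b$ is within a factor $3/2$ of the best bound of this form. Indeed, if $\mathbf C=\mathbf I$ and $b\le k$, then by (6) the solutions along the direction of largest kurtosis are unbounded.

Rule (13) can also be used with more inputs than components, when $\mathbf A$ has full column rank. The part of $\mathbf w$ in the null space of $\mathbf C$ is then constant. If its squared norm is $c<1$, the remaining part obeys the same rule with $f(r)=b(r+c-1)$, which still fulfills conditions 1)–3). So it suffices to start at a random point of the unit ball, and the number of components need not be known.

## 5 The On-Line Rule

We now return to the stochastic rule (4). Boundedness of the weights is proven rather than assumed, and the sampling noise removes the exceptional initial points.

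**Theorem 3** *Assume that the samples $\mathbf x(t)$ are i.i.d. with $\|\mathbf x(t)\|\le R$, that the support of each $s_i$ contains at least five points, and that $f(r)\ge R^2r$ for all large $r$. Fix any $\mathbf w(0)\ne\mathbf 0$. Let $\mu(t)=\mu_0(t+1)^{-\gamma}$, where $1/2<\gamma\le1$ and $\mu_0>0$ is small enough to satisfy (21) in Appendix A.*

*1) Under the hypotheses of Theorem 2, $\mathbf w(t)$ converges to a separating point with probability one.*

*2) If $f(r)=r^p$ with $p>1$ and all non-zero equilibria are linearly unstable, then with probability one neither $\mathbf w(t)$ nor $\mathbf w(t)/\|\mathbf w(t)\|$ converges.*

Part 1) covers rule (2) when $\chi\le3+2\sqrt2$, and rule (13) for every $\chi$ when $b\ge\frac32kR^2$. Part 2) applies to the mixtures constructed for Corollary 1. The critical condition number is therefore the same for the on-line rule.

## 6 An Example with Two Sources

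For two sources, the behaviour after the loss of stability can be determined analytically.

**Theorem 4** *Let $n=2$, $\kappa_1=\kappa_2=\kappa>0$, and $f(r)=r^p$ with $p>1$. Let $\mathbf a_1$ and $\mathbf a_2$ be unit vectors at an angle $\psi\in(0,\pi/2)$, and assume that*

$$\sin^2\psi<\frac{6+\kappa}{2p\,(3+\kappa)} \tag{14}$$

*Then all non-zero equilibria of (5) are linearly unstable, and almost every solution tends to a non-constant periodic orbit. At some point of this orbit, the squared correlation coefficient of $y$ and $s_1+s_2$ is at least $1-p\psi^2$.*

In this example $\Gamma=1/\sin^2\psi$. For rule (2), Corollary 1 gives global separation for every $\kappa>0$ when $45^\circ\le\psi\le90^\circ$. Theorem 4 gives oscillation for every $\kappa>0$ when $\psi\le30^\circ$.

For small angles the oscillation is large. At $\psi=5^\circ$, the squared correlation with the *sum* of the sources exceeds $0.98$ in every period, whereas it equals $0.5$ for a separated output. These oscillations involve no lagging threshold, since the forgetting term responds to the weights instantly.

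## 7 Conclusions

We have determined the covariance matrices for which the rule of Hyvärinen and Oja separates all mixtures of Section 2.1: they are those of condition number at most $3+2\sqrt2$. The rule has no spurious stable equilibria, but beyond this value it can oscillate. Rule (13), with a large enough slope, is free of the restriction on the condition number and still needs no estimate of the output variance.

Some questions remain. Components of zero kurtosis produce degenerate equilibria and were excluded, although identity (10) still holds for them. The on-line theorem needs bounded data and gives no rate of convergence. Finally, for prescribed kurtoses we do not know how far global separation extends into the interval between $\Gamma=p$ and the local bound (7).

## A Appendix: Proofs

### A.1 The equilibria and their Jacobians

We use the usual change of variables $\mathbf z=\mathbf A^T\mathbf w$ (Delfosse and Loubaton, 1995). Then $Q=\|\mathbf z\|^2$, and by independence

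$$E\{s_iy^3\}=\kappa_iz_i^3+3Qz_i \tag{15}$$

Thus $\mathbf h=\mathbf 0$ if and only if

$$z_i(\kappa_iz_i^2-\nu)=0\ \text{ for all } i,\qquad \nu=(K-3)Q \tag{16}$$

Since $\mathbf z\neq\mathbf 0$ and no kurtosis vanishes, we have $\nu\ne0$, and $z_i^2=\nu/\kappa_i$ on the support of $\mathbf z$. Hence $\mathbf h$ vanishes on only finitely many rays, which we call *critical*. By (6) and (8), the non-zero equilibria are the points of the critical rays where $\tau=K$. With $\mathbf u=\mathbf w/\|\mathbf w\|$, this condition reads

$$f(r)/r=K\,\mathbf u^T\mathbf C\mathbf u \tag{17}$$

In particular, $f(r)>0$ at these points.

The Jacobian of (5) is $\mathbf J=\mathbf H-2f'(r)\mathbf C\mathbf w\mathbf w^T$, where $\mathbf H=3E\{y^2\mathbf x\mathbf x^T\}-f(r)\mathbf C$ is symmetric. At an equilibrium, $\mathbf H\mathbf w=2f(r)\mathbf C\mathbf w$, and therefore

$$\mathbf J=\mathbf H\mathbf S,\qquad \mathbf S=\mathbf I-\beta\mathbf u\mathbf u^T,\qquad\beta=\frac{rf'(r)}{f(r)} \tag{18}$$

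Differentiating (15) and using $f(r)=3Q+\nu$, we also get

$$\mathbf H=\mathbf A\mathbf G\mathbf A^T,\qquad \mathbf G=\mathrm{diag}(3\kappa_iz_i^2-\nu)+6\mathbf z\mathbf z^T \tag{19}$$

The diagonal matrix in (19) has the entries $2\nu$ on the support of $\mathbf z$, and $-\nu$ elsewhere.

**Lemma 1** *A non-zero equilibrium with $\beta>1$ that is not a separating point is linearly unstable.*

*Proof.* First we show that $\mathbf G$ has at least two positive eigenvalues.

If $\nu>0$, all kurtoses on the support of $\mathbf z$ are positive. As the point is not separating, the support has at least two elements, and $\mathbf G$ is positive definite on the corresponding coordinate subspace.

If $\nu<0$, choose $j$ with $\kappa_j>0$. Then $z_j=0$, so the $j$-th coordinate vector is an eigenvector with eigenvalue $-\nu>0$. Moreover, $\mathbf z$ is an eigenvector with eigenvalue $2\nu+6Q=2KQ>0$.

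By congruence, $\mathbf H$ also has at least two positive eigenvalues. Now consider the symmetric matrices $\mathbf H-\zeta\mathbf S^{-1}$ for $\zeta\ge0$. Their second largest eigenvalue is positive at $\zeta=0$. It is negative for large $\zeta$, because $\mathbf S^{-1}$ is the identity on the hyperplane orthogonal to $\mathbf u$. So it vanishes at some $\zeta>0$, and then $\mathbf J-\zeta\mathbf I=(\mathbf H-\zeta\mathbf S^{-1})\mathbf S$ is singular. ∎

We shall also use the fact that *the solutions converging to a linearly unstable equilibrium start in a set of measure zero*. Indeed, by the center-stable manifold theorem (Shub, 1987, Theorem III.7), the points whose forward orbits stay near such an equilibrium lie on a $C^1$ manifold of dimension less than $n$. A convergent solution is on this manifold at some integer time, and the maps of the flow are diffeomorphisms onto their images.

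### A.2 Proof of Theorem 1

For $f(r)=r^p$, eq. (17) has exactly one solution on each critical ray, and $\beta=p$. Part 1) follows from Lemma 1.

For part 2), consider a separating point of the component $s_1$, say. Put $m=\kappa+3$ and $q=\mathbf u^T\mathbf C\mathbf u$. Here $\nu=\kappa Q$ and $\mathbf C\mathbf w=\pm\sqrt Q\,\mathbf a_1$, so (19) becomes

$$\mathbf H/Q=(2m+\kappa)\,\mathbf C\mathbf u\mathbf u^T\mathbf C/q-\kappa\mathbf C$$

Let $\zeta$ be an eigenvalue of $\mathbf J/Q$. Choose a complex $n\times2$ matrix $\mathbf U$ with orthonormal columns, the first being $\mathbf u$, whose range contains a corresponding eigenvector. Write

$$\mathbf U^*\mathbf C\mathbf U=\begin{pmatrix}q&c\\ \bar c&d\end{pmatrix},\qquad \sigma=q+d,\qquad\Delta=qd-|c|^2$$

The eigenvalues of this matrix lie in $[\lambda_{\min},\lambda_{\max}]$, so $\Delta>0$ and $\sigma^2\le4\Gamma\Delta$. Since $\mathbf S\mathbf U=\mathbf U\,\mathrm{diag}(1-p,1)$, the number $\zeta$ is an eigenvalue of

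$$\mathbf M=\mathbf U^*\mathbf J\mathbf U/Q=\begin{pmatrix}2mq&2mc\\2m\bar c&(2m|c|^2-\kappa\Delta)/q\end{pmatrix}\begin{pmatrix}1-p&0\\0&1\end{pmatrix}$$

Direct computation gives

$$\det\mathbf M=2m\kappa(p-1)\Delta>0,\qquad q\operatorname{tr}\mathbf M=2m(q\sigma-pq^2)-(2m+\kappa)\Delta \tag{20}$$

Now $q\sigma-pq^2\le\sigma^2/(4p)\le\Gamma\Delta/p$. Under (7) the trace is therefore negative, and $\operatorname{Re}\zeta<0$. This proves part 2).

For part 3), consider the plane spanned by eigenvectors of $\mathbf C$ belonging to $\lambda_{\min}$ and $\lambda_{\max}$. Choose a unit vector $\mathbf u$ in this plane with $q=(\lambda_{\min}+\lambda_{\max})/(2p)$. This is possible because $1<p<\Gamma\le(1+\chi)/2$. Let $\mathbf A=\mathbf C^{1/2}\mathbf O$, where $\mathbf O$ is orthogonal with first column $\mathbf C^{1/2}\mathbf u/\sqrt q$. Then $\mathbf A\mathbf A^T=\mathbf C$ and $\mathbf u^T\mathbf x=\sqrt q\,s_1$.

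The plane is invariant under $\mathbf J$. If we take it as the range of $\mathbf U$, both inequalities after (20) become equalities. The trace of $\mathbf J$ on the plane is thus positive. ∎

### A.3 Proof of Theorem 2 and Corollary 1

*Boundedness.* By condition 1), $\tau<1\le K$ for small $r$. By condition 2), $\tau>k\ge K$ for large $r$. By (6), each non-zero solution stays in a compact set that does not contain the origin.

*Monotonicity.* Consider the open set

$$\Omega=\{\mathbf w\ne\mathbf 0:\ 0<\tau<\tfrac32K\}$$

It contains all non-zero equilibria, and $f(r)>0$ on it. We claim that $D\ge0$ in $\Omega$, with strict inequality if $\mathbf w$ is an eigenvector of $\mathbf C$. If (11) holds, then (3) gives

$$D\ge\frac Qr\,[rf'(r)-\Gamma f(r)]\ge0$$

and at an eigenvector $D=(Q/r)[rf'(r)-f(r)]>0$. If (12) holds, then $\|\mathbf C\mathbf w\|^2\le\lambda_{\max}Q$ and $\tau<\frac32k$ give

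$$D\ge Q\,[f'(r)-\tau\lambda_{\max}]>0$$

Hence $\dot V\ge0$ in $\Omega$, by (10). The function $V=\tau^2(3K-2\tau)$ is positive in $\Omega$ and vanishes at its non-zero boundary points. So no solution leaves $\Omega$.

*Strict monotonicity.* Suppose that $V$ is constant along a solution in $\Omega$ during an open time interval. By (10), $\mathbf h=\mathbf 0$ there, so the solution stays on one critical ray. If $K\ne\tau$ at some instant, then (8) shows that $\mathbf C\mathbf w$ is parallel to $\mathbf w$. But then $D>0$ and $\dot V>0$, a contradiction. Thus the solution is an equilibrium.

*Finiteness of the equilibria.* At every solution of (17) we have $\beta>1$. This is part of (11), and it follows from (12) because $f(r)/r\le k\lambda_{\max}$ there. So $f(r)/r$ has positive derivative wherever it attains the level in (17), and it attains this level at most once. Hence there are finitely many equilibria, and Lemma 1 applies to each non-zero one that is not separating.

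*Invariant sets.* Let $L$ be a compact set, invariant in both directions of time, with $\mathbf 0\notin L$. We claim that $L\subset\Omega$. Otherwise, since no solution leaves $\Omega$, some point of $L$ has its whole backward orbit outside $\Omega$. By connectedness, this orbit lies in just one of the sets $\{\tau\le0\}$ and $\{\tau\ge\frac32K\}$. By (6), $\dot r$ then has constant sign along it, and $|\dot r|\ge\min_LQ^2>0$. This contradicts the boundedness of $L$.

*Convergence.* The limit set of a non-zero solution is such a set $L$, so the solution enters $\Omega$. From then on $V$ is monotone, and so $V$ is constant on $L$. By strict monotonicity, $L$ consists of equilibria. Being connected, it is a single point. By Lemma 1 and the fact stated after it, this point is separating for almost every $\mathbf w(0)$. Theorem 2 is proven.

For Corollary 1, if $\Gamma\le p$, then $f(r)=r^p$ fulfills conditions 1), 2) and (11). If $\Gamma>p$, choose $\kappa_1>0$ so small that (7) is strictly reversed. Let all other kurtoses be negative, and take $\mathbf A$ from part 3) of Theorem 1. Then all non-zero equilibria are linearly unstable. They are finite in number and the origin repels, so almost no solution converges.

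These sources can be chosen as Theorem 3 requires. Take uniform variables for $i\geq2$, and a suitable mixture of a uniform distribution and an atom at zero for $i=1$. ∎

### A.4 Proof of Theorem 3

Write (4) as $\mathbf w(t+1)=\mathbf w(t)+\mu(t)[\mathbf F(\mathbf w(t))+\mathbf N(t)]$, where $\mathbf F$ is the right-hand side of (5) and $\mathbf N(t)$ is a martingale difference. For bounded iterates, bounded $\mathbf N(t)$ and our learning rates, the following results are known.

(a) Almost surely, the limit set of the iterates is compact, connected, invariant and internally chain transitive for (5) (Benaïm, 1999, Propositions 4.1 and 4.2, Theorem 5.7). If such a set contains finitely many equilibria and carries a continuous function that is strictly monotone along its non-constant orbits, then it is a single equilibrium (ibid., Proposition 6.4).

(b) Suppose that in a neighbourhood of a linearly unstable equilibrium, $\mathbf F$ is $C^2$ and the conditional mean of $\max(\boldsymbol\theta^T\mathbf N(t),0)$ has a positive lower bound, uniformly over unit vectors $\boldsymbol\theta$. Then convergence to this equilibrium has probability zero (Pemantle, 1990, Theorem 1).

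*Upper bound on the weights.* Choose $\rho\ge\|\mathbf w(0)\|$ such that $f(r)\ge R^2r$ for $r\ge\rho^2/4$. The requirement on the learning rate is

$$\mu_0\le\frac1{4B},\qquad B=R^2\max_{0\le r\le\rho^2}\big(|f(r)|+R^2r\big) \tag{21}$$

One step of (4) multiplies $\mathbf w$ by the symmetric matrix $\mathbf I+\mu\,(y^2-f(r))\,\mathbf x\mathbf x^T$. If $\|\mathbf w\|\le\rho$, its eigenvalues lie in $[3/4,5/4]$. If in addition $\|\mathbf w\|\ge\rho/2$, they are at most $1$, since $y^2\le R^2r\le f(r)$. Hence $0<\|\mathbf w(t)\|\le\rho$ for all $t$, and $\mathbf N(t)$ is bounded.

*Lower bound on the weights.* Put $\eta=y^2(y^2-f(r))/r$, so that $|\eta|\le B$. We have $r(t+1)\ge r(t)[1+2\mu(t)\eta(t)]\geq r(t)/2$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,

$$\log r(t+1)-\log r(t)\ge2\mu(t)\eta(t)-4B^2\mu(t)^2$$

The conditional mean of $\eta$ is $\bar\eta=Q^2(K-\tau)/r$. In both parts of the theorem, it is positive when $r<\delta$, for some $\delta\in(0,r(0))$. The martingale $\sum_t2\mu(t)[\eta(t)-\bar\eta(t)]$ is bounded in mean square, so its partial sums are almost surely bounded in absolute value by a finite random number $Z$.

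Every stay in $\{r<\delta\}$ begins with $r\ge\delta/2$. During the stay, $\log r$ falls by at most $2Z+4B^2\sum_t\mu(t)^2$. Thus, almost surely, the limit set $L$ does not contain the origin.

*The noise.* At a non-zero equilibrium,

$$\boldsymbol\theta^T\mathbf N=(\boldsymbol\theta^T\mathbf A\mathbf s)(\mathbf z^T\mathbf s)\,[(\mathbf z^T\mathbf s)^2-f(r)]$$

This is a non-zero polynomial of degree four in $\mathbf s$. It cannot vanish on a product of sets of five points each, so it is non-zero with positive probability. Its mean is zero, so its positive part has positive mean. Continuity in $(\mathbf w,\boldsymbol\theta)$ and compactness of the unit sphere give the hypothesis of (b).

*Conclusion.* In part 1), Section A.3 shows that $L\subset\Omega$ and that $V$ is strictly monotone along the non-constant orbits in $L$. By (a), $L$ is a single equilibrium. By Lemma 1 and (b), it is almost surely a separating point.

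In part 2), (a) and (b) show that $L$ is almost surely not a single point. Suppose that the direction of $\mathbf w(t)$ converges. Then $L$ lies on one ray. By invariance, $\dot r=0$ at the points of $L$ of largest and smallest norm. But $\tau=K$ holds at only one point of a ray, so $L$ is a single point. This has probability zero. ∎

### A.5 Proof of Theorem 4

Eq. (5) is unchanged by orthogonal changes of coordinates, so we may take $\mathbf a_{1,2}=(\cos\frac\psi2,\pm\sin\frac\psi2)^T$. Then $\mathbf C=\mathrm{diag}(\lambda_1,\lambda_2)$ with $\lambda_{1,2}=1\pm\cos\psi$, and

$$y=\sqrt{\lambda_1}\,w_1\frac{s_1+s_2}{\sqrt2}+\sqrt{\lambda_2}\,w_2\frac{s_1-s_2}{\sqrt2}$$

Put $\xi_i=\lambda_iw_i^2$ and $\alpha=3+\kappa/2$. Then $Q=\xi_1+\xi_2$, the squared correlation in the theorem is $\xi_1/Q$, and

$$E\{y^4\}=\alpha(\xi_1^2+\xi_2^2)+2(\alpha+\kappa)\xi_1\xi_2$$

The coordinate axes are invariant, and by symmetry it suffices to consider the quadrant $w_1,w_2>0$. With $\ell_i=\log w_i$, eq. (5) becomes

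$$\dot\ell_1=\lambda_1[\alpha\xi_1+(\alpha+\kappa)\xi_2-r^p],\qquad \dot\ell_2=\lambda_2[(\alpha+\kappa)\xi_1+\alpha\xi_2-r^p] \tag{22}$$

*Solutions stay away from the axes.* The function $\phi=\ell_1/\lambda_1-\ell_2/\lambda_2$ satisfies

$$\dot\phi=\kappa(\xi_2-\xi_1) \tag{23}$$

Each solution stays in a compact annulus around the origin. In this annulus, $\phi$ is bounded below on $\{\xi_1\ge\xi_2\}$ and bounded above on $\{\xi_1\le\xi_2\}$. By (23), $\phi$ is therefore bounded along the solution. So the solution stays in a compact subset of the open quadrant.

*The equilibrium repels.* The divergence of (22) with respect to $(\ell_1,\ell_2)$ is

$$2\alpha(\lambda_1\xi_1+\lambda_2\xi_2)-2p\,r^{p-1}Q \tag{24}$$

By (23), the only equilibrium in the quadrant is the separating point with $\xi_1=\xi_2=Q/2$. There $r^p=kQ$ and $r=Q/\sin^2\psi$, where $k=3+\kappa$. Thus (24) equals $2Q(\alpha-pk\sin^2\psi)$, which is positive by (14). The determinant of the Jacobian is positive by (20), so both eigenvalues have positive real part. Together with Theorem 1, this proves the first assertion.

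By the Poincaré–Bendixson theorem (Perko, 2001), the limit set of every other solution in the quadrant is a periodic orbit.

*The size of the orbit.* A periodic orbit on which (24) has positive time average is isolated and repelling (Perko, 2001). There are at most countably many such orbits, and they attract no other solutions. So almost every solution tends to an orbit on which the average of (24) is at most zero.

Denote averages over this orbit by $\langle\cdot\rangle$. By (23), $\langle\xi_1\rangle=\langle\xi_2\rangle=\langle Q\rangle/2$. Since $\lambda_1+\lambda_2=2$, we obtain

$$\langle Q\,(\alpha-p\,r^{p-1})\rangle\le0$$

Hence $r^{p-1}\ge\alpha/p$ at a point of the orbit where $r$ is largest. At that point $\dot r=0$, so $r^p=KQ\le kQ$ by (6). Using $k\le2\alpha$, we conclude that

$$1-\frac{\xi_1}{Q}=\frac{\xi_2}{Q}\le\frac{\lambda_2r}{Q}\le\frac{\lambda_2k}{r^{p-1}}\le2p\,(1-\cos\psi)\le p\psi^2$$

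This proves Theorem 4. ∎
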